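\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{How minimum aberration designs for conditional models\\[4pt] depend on the prior correlation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With more than two pairs of conditional and conditioned factors, the effect hierarchy of a conditional model depends on a prior correlation $\rho$. We ask whether the minimum aberration design depends on $\rho$ as well. Among regular designs, it does for every number $k\geq3$ of pairs and infinitely many run sizes. For three pairs, an explicit family of minimum aberration regular designs changes exactly at $\rho=(\sqrt5-1)/2$. The correlations at which some minimum aberration regular design changes are determined, and they are dense in $(0,1)$. For $2^{-p}$ fractions with $p\geq2$ fixed and $n$ factors ($n\geq3k$ if $p=2$), the number of designs needed to cover all $\rho$ has exact order $k^2$, provided that $2^p-1$ does not divide both $k$ and $n$. This last result holds whether or not nonregular designs are allowed.
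\end{abstract}

\section{Introduction}
Minimum aberration \citep{Fries:80} ranks two-level fractions by means of an effect hierarchy. One of its attractions is that the ranking needs no numerical information about the effects. A single catalogue therefore serves all experimenters.

In a \emph{conditional model}, the effects of a conditional factor are defined separately at each level of a conditioned factor. \citet{Mukerjee:17} treated one such pair. They derived an effect hierarchy from a Gaussian prior with a correlation parameter $\rho$, and built an aberration criterion on it. \citet{Chang:19} carried this out for two pairs. In both cases the hierarchy is the same for all $\rho$. \citet{Chang:19} closed by pointing out that this fails for more than two pairs.

A change of hierarchy need not change the best design, because the terms of an aberration sequence are strongly related and one design may be best under every ordering. In block and split-plot experiments, for instance, \citet{Cheng:09} found that in most of the cases they examined one design is optimal for all values of a variance ratio. It is thus natural to ask whether a single catalogue still exists beyond two pairs and, if not, how many designs one entry must contain. To our knowledge, these questions have not been studied.

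In this paper, we consider $k$ pairs among $n$ factors. The hierarchy depends on $\rho$ through a number $\lambda\in(0,1/2)$, and there are about $3k^2/(2\pi^2)$ possible hierarchies. We prove three results.
\begin{enumerate}
\item[(1)] Two pairs is the exact limit for the designs, and not only for the hierarchy. For each $k\geq3$, there are infinitely many run sizes at which, for a suitable $n$, no regular design has minimum aberration among regular designs for all $\rho$. For $k=3$, we find the optimal regular designs for both hierarchies in an infinite family beginning at $4096$ runs.
\item[(2)] Allowing $k$, $n$ and the run size to vary, the values of $\lambda$ at which a minimum aberration regular design changes are exactly the rational numbers in $(0,1/2)$.
\item[(3)] Fix $p\geq2$, and suppose that $2^p-1$ does not divide both $k$ and $n$, with $n\geq3k$ if $p=2$. For large $k$, the number of $2^{n-p}$-run designs needed to cover all $\rho$ is at least a constant fraction of the number of hierarchies, even if nonregular designs are allowed.
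\end{enumerate}
The first two results rest on a complementary set theory for even designs under conditional models. Its counterpart under the traditional model is due to \citet{Butler:03} and \citet{Chen:09}. The third combines a Plotkin-type bound with a construction attaining it at many rational values of $\lambda$.

Section \ref{Sec:2} gives the parametrization and the hierarchy for $k$ pairs, and Section \ref{Sec:3} gives the criterion. The complementary set theory is in Section \ref{Sec:4}. Results (1) and (2) are proved in Section \ref{Sec:5}, and result (3) in Section \ref{Sec:6}. Section \ref{Sec:7} contains some final remarks.

\section{Parametrization and effect hierarchy}\label{Sec:2}
\subsection{Parametrization}
Let $F_1,\dots,F_n$ be two-level factors, with $n\geq2k$. For $1\leq i\leq k$, the factor $F_{2i-1}$ is conditional and $F_{2i}$ is its conditioned factor. The other $m=n-2k$ factors are traditional. Put $\Omega=\mathrm{GF}(2)^n$ and $\nu=2^n$, and let $\boldsymbol\tau$ be the vector of treatment effects in lexicographic order. Let $\mathbf H$ be the matrix with rows $\mathbf H(0)=(1,1)$ and $\mathbf H(1)=(1,-1)$. The effects $\beta(j)$, $j\in\Omega$, are the entries of
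\[
\boldsymbol\beta=\nu^{-1}(\mathbf W^{\otimes k}\otimes\mathbf H^{\otimes m})\boldsymbol\tau,
\qquad
\mathbf W=\begin{pmatrix}\mathbf H(0)\otimes\mathbf H\\ \mathbf H(1)\otimes\sqrt2\,\mathbf I_2\end{pmatrix}.
\]
Up to the order of the entries, this is the parametrization of \citet{Chang:19} when $k=2$.

For $j\in\Omega$, let $s(j)$ be the number of pairs with $j_{2i-1}=1$, and let $t(j)$ be the number with $(j_{2i-1},j_{2i})=(0,1)$. The \emph{order} of $j$ is
\[
l(j)=s(j)+t(j)+\#\{i>2k:j_i=1\}.
\]
The \emph{class} $(s,l)$ is the set $\Omega_{sl}=\{j:s(j)=s,\ l(j)=l\}$. It is nonempty when $0\leq s\leq k$ and $s\leq l\leq n-k$. The unconditional and conditional main effects form $\Omega_{01}$ and $\Omega_{11}$.

\subsection{Effect hierarchy}
As in \citet{Mukerjee:17}, suppose that $\mathrm{cov}(\boldsymbol\tau)=\sigma^2\mathbf R^{\otimes n}$, where $\mathbf R$ is the $2\times2$ correlation matrix with correlation $\rho\in(0,1)$. Effects with larger prior variance are regarded as more important. Define
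\[
\lambda=\lambda(\rho)=\frac{\log(1+\rho)}{\log(1+\rho)-\log(1-\rho)}.
\]
Since $-\log(1-\rho)/\rho$ is increasing and $\log(1+\rho)/\rho$ is decreasing, $\lambda$ decreases strictly from $1/2$ to $0$. We call $\lambda$, and the corresponding $\rho$, \emph{critical} if $\lambda$ is a fraction with denominator at most $k$. We call $l+\lambda s$ the \emph{weight} of the class $(s,l)$.

\begin{thm}\label{Thm:hier}
For $j\in\Omega_{sl}$,
\[
\mathrm{var}(\beta(j))=\sigma^2\nu^{-1}(1+\rho)^n\left(\frac{1-\rho}{1+\rho}\right)^{l+\lambda s}.
\]
The critical values divide $(0,1/2)$ into
\[
H_k=1+\frac12\sum_{b=3}^k\varphi(b)\sim\frac{3k^2}{2\pi^2}
\]
intervals, where $\varphi$ is Euler's function. On each interval, the classes are strictly ordered in a fixed way. If $n\geq5k/2$, different intervals give different orderings.
\end{thm}
\begin{proof}
The diagonal of $\mathbf W\mathbf R^{\otimes2}\mathbf W^T$ is $4((1+\rho)^2,1-\rho^2,1-\rho,1-\rho)$, and that of $\mathbf H\mathbf R\mathbf H$ is $2(1+\rho,1-\rho)$. So the variance is $\sigma^2\nu^{-1}(1+\rho)^{n-l-s}(1-\rho)^l$, which is the stated expression. Two distinct classes can have equal weights only at a critical $\lambda$. For $b\geq3$, there are $\varphi(b)/2$ reduced fractions $a/b$ in $(0,1/2)$. If $b\leq k$ and $n\geq5k/2$, the classes $(b,b)$ and $(0,a+b)$ both exist, and they change places exactly at $\lambda=a/b$.
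\end{proof}

The correlation corresponding to $\lambda=a/b$ is the root in $(0,1)$ of
\begin{equation}\label{Eq:root}
(1+\rho)^{b-a}(1-\rho)^a=1.
\end{equation}
There is no critical value for $k\leq2$. For $k=3$, the only one is $\lambda=1/3$, that is, $\rho=(\sqrt5-1)/2$. Designs will be ranked only at noncritical values, and ``for all $\rho$'' always means for all noncritical $\rho$.

\section{Minimum aberration criterion}\label{Sec:3}
A design $D$ is a list of $N$ runs from $\Omega$, with repetitions allowed. Put
\[
B(j)=\Big\{N^{-1}\sum_{\xi\in D}(-1)^{j\cdot\xi}\Big\}^2.
\]
A nonnull $j$ with $B(j)>0$ is a \emph{word} of $D$. We call $D$ \emph{admissible} if every word has order at least three. For $k=2$, this is equivalent to the conditions for universal optimality in Theorem 2 of \citet{Chang:19}. Following that paper, we consider only admissible designs.

The bias measures of \citet{Mukerjee:17} and \citet{Chang:19}, which adapt those of \citet{Tang:99}, are
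\[
K_{sl}(h)=\sum_{e\in\Omega_{h1}}\sum_{j\in\Omega_{sl}}B(e+j),\qquad h=0,1.
\]
List the classes with $l\geq2$ by increasing weight, and write down $K_{sl}(0),K_{sl}(1)$ for each in turn. A \emph{minimum aberration} design minimizes the resulting sequence $K$ lexicographically. The terms of $K$ do not depend on $\rho$, but their arrangement does.

Define $A_{sl}=\sum_{j\in\Omega_{sl}}B(j)$ and $T_{sl}=\sum_{j\in\Omega_{sl}}t(j)B(j)$, with empty sums equal to zero. The next result extends Theorem 3 of \citet{Chang:19}.

\begin{thm}\label{Thm:K}
For each class $(s,l)$ with $l\geq2$,
\begin{align*}
K_{sl}(0)&=(l+1-s)A_{s,l+1}+sA_{sl}+(n-k-l+1)A_{s,l-1},\\
K_{sl}(1)&=(s+1)(A_{s+1,l+1}+A_{s+1,l})+2T_{s-1,l}+2\{(k-s+1)A_{s-1,l-1}-T_{s-1,l-1}\}.
\end{align*}
\end{thm}
\begin{proof}
Take $j\in\Omega_{s'l'}$. Among the $n-k$ vectors $j+e$ with $e\in\Omega_{01}$, there are $s'$ in class $(s',l')$, $l'-s'$ in class $(s',l'-1)$ and $n-k-l'$ in class $(s',l'+1)$. This gives the first formula.

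Each pair supplies two elements $e$ of $\Omega_{11}$. If $j_{2i-1}=1$, the two vectors $j+e$ lie in the classes $(s'-1,l'-1)$ and $(s'-1,l')$. If $(j_{2i-1},j_{2i})=(0,1)$, both lie in $(s'+1,l')$. If $(j_{2i-1},j_{2i})=(0,0)$, both lie in $(s'+1,l'+1)$. These cases occur for $s'$, $t(j)$ and $k-s'-t(j)$ pairs, respectively, and the second formula follows.
\end{proof}

Introduce a symbol $\varepsilon$ with $\varepsilon^2=0$, and set
\[
G_D=\sum_{s,l}(A_{sl}+\varepsilon T_{sl})x^sz^l=\sum_{j\in\Omega}B(j)(1+\varepsilon)^{t(j)}x^{s(j)}z^{l(j)}.
\]
The formulas of Theorem \ref{Thm:K} define a linear map $\mathcal K$ from power series of this form to sequences, and $K(D)=\mathcal K(G_D)$.

Write $s^-=\max(s-1,0)$. For a class $(s,l)$ with $l\geq3$, we say that a series has \emph{type} $(s,l)$ if it equals
\[
x^sz^lP_1+\varepsilon x^{s^-}z^{l-1}P_2,
\]
where $P_1,P_2$ are power series in $x,z$ and $P_1(0,0)=1$. The \emph{onset} of this type is $l-1+\lambda s^-$.

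\begin{lem}\label{Lem:onset}
Let $\lambda$ be noncritical.
\begin{enumerate}
\item[(a)] If $P$ has type $(s,l)$, the first nonzero term of $\mathcal K(P)$ is $K_{s-1,l-1}(1)=s$ when $s\geq1$, and $K_{0,l-1}(0)=l$ when $s=0$.
\item[(b)] Suppose that every design in a family satisfies $G_D=G_0+\sum_wB_wP_w$, where $G_0$ is common to the family, the sum is finite and nonempty, $B_w>0$, and each $P_w$ has a type. Call the smallest onset of these types the onset of $D$. Then a minimum aberration design of the family has the largest onset in the family.
\end{enumerate}
\end{lem}
\begin{proof}
By Theorem \ref{Thm:K}, the monomial $x^{s'}z^{l'}$ contributes only to classes $(s'',l'')$ with $s''\geq(s')^-$ and $l''\geq l'-1$. If $s''=s'-1$, it contributes only to the term with $h=1$. The monomial $\varepsilon x^{s'}z^{l'}$ contributes only to classes with $s''\geq s'+1$ and $l''\geq l'$. Hence the earliest contribution of $P$ comes from $x^sz^l$ alone, and Theorem \ref{Thm:K} gives its value. This proves (a).

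By (a), the first nonzero term of $K(D)-\mathcal K(G_0)$ is positive, and it belongs to a class whose weight is the onset of $D$. So a design with larger onset has less aberration.
\end{proof}

Part (b) applies to admissible designs with $N<\nu$, on taking $G_0=1$ and summing over the words. We denote the resulting onset by
\[
\omega_D(\lambda)=\min\{l(j)-1+\lambda s(j)^-: j\text{ is a word of }D\}.
\]

\begin{exa}\label{Ex:five}
Let $k=5$, $n=12$ and $N=1024$. Consider the regular designs
\begin{align*}
D':&\quad I=F_1F_3F_5F_7F_9F_{11}=F_1F_2\cdots F_{10}F_{12},\\
D'':&\quad I=F_2F_3F_5F_7F_9F_{11}=F_1F_4F_5\cdots F_{10}F_{12}.
\end{align*}
Their words lie in the classes $(5,6),(5,6),(0,7)$ and $(4,6),(4,6),(2,7)$. Their onsets are $\min(5+4\lambda,6)$ and $5+3\lambda$.

In any regular quarter fraction, the three orders sum to at most $19$ and the three values of $s$ sum to at most $10$. If the first sum is $19$, then every pair takes all three nonnull patterns on the words, so the second sum is $10$ and $t=5-s$ for each word. An onset of at least $5+3\lambda$ requires all orders to be at least six, with $s\geq4$ at order six. Apart from the classes of $D'$ and $D''$, this leaves only $(5,6),(4,6),(1,7)$, with onset $\min(5+3\lambda,6)$. Thus, among regular designs, $D'$ has minimum aberration for $\rho>(\sqrt5-1)/2$ and $D''$ for $\rho<(\sqrt5-1)/2$. Neither is optimal on the other side.
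\end{exa}

\section{Regular designs: complementary set theory}\label{Sec:4}
A regular design in $N=2^r$ runs is specified by columns $v_1,\dots,v_n$ spanning $\mathrm{GF}(2)^r$. Here $B(j)=1$ if $\sum_ij_iv_i=0$, and $B(j)=0$ otherwise. For $1\leq i\leq k$, write
\[
c_i=v_{2i-1},\qquad d_i=v_{2i-1}+v_{2i}.
\]
The design is admissible if and only if $v_1,\dots,v_n,d_1,\dots,d_k$ are nonzero and distinct. Interchanging $c_i$ and $d_i$ leaves $G_D$ unchanged, and we identify designs related in this way. The $n-k$ columns other than the $c_i$ are called \emph{unconditional}. A design is \emph{even} if, after such interchanges, all its columns lie in the complement $O$ of a hyperplane.

We use the following result of \citet{Davydov:90}; see also \citet{Chen:06}. If $r\geq4$, any set of more than $5N/16$ nonzero vectors of $\mathrm{GF}(2)^r$, no three of which sum to zero, lies in the complement of a hyperplane.

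\begin{lem}\label{Lem:even}
Suppose that $r\geq4$, $n-k>5N/16$ and an admissible even design exists. Then, for all $\rho$, every minimum aberration regular design is even.
\end{lem}
\begin{proof}
The first term of $K$ is always $K_{02}(0)=3A_{03}$, and it vanishes for an even design. It therefore vanishes for a minimum aberration design. By the result just quoted, the unconditional columns of that design lie in the complement $O$ of a hyperplane. Since $c_i+d_i=v_{2i}\in O$, exactly one of $c_i,d_i$ lies in $O$.
\end{proof}

Consider an admissible even design. Let $U$ be the complement in $O$ of the unconditional columns, and let $Z=\{d_1,\dots,d_k\}$. Then $|U|=N/2-n+k$, all the $c_i$ lie in $U$, and $Z\cap O=\emptyset$. The \emph{complementary code} $\mathcal C$ consists of the subsets of $Z\cup U$ with zero sum, and is a vector space under symmetric difference. Its dimension is at least $k+|U|-r$. Its nonempty members are called \emph{codewords}. A codeword $w$ has \emph{length} $|w|\geq3$, and we put $s(w)=|w\cap Z|$. Note that
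\begin{equation}\label{Eq:parity}
|w|-s(w)=|w\cap U|\quad\text{is even.}
\end{equation}
Define $y=xz/(1+z)$, $\eta=\varepsilon z/(1-z^2)$ and
\[
Q_\emptyset=1-zy-z\eta,\qquad Q_c=z-y-z^2\eta,\qquad Q_d=y-z\eta,\qquad Q_{cd}=zy-\eta.
\]
For $w\in\mathcal C$, let $Q_i(w)$ be $Q_\emptyset$, $Q_c$, $Q_d$ or $Q_{cd}$ according to which of $c_i,d_i$ belong to $w$. Let $e(w)$ be the number of elements of $w$ in $U\setminus\{c_1,\dots,c_k\}$.

\begin{thm}\label{Thm:comp}
Suppose that $k+|U|\leq n-k$. There is a series $G_0$, depending only on $N$, $n$ and $k$, such that every admissible even design satisfies
\[
G_D=G_0+\sum_{\emptyset\neq w\in\mathcal C}P_w,
\qquad
P_w=(1-z^2)^{N/4-|U|}\,z^{e(w)}\prod_{i=1}^kQ_i(w).
\]
The series $P_w$ has type $(s(w),|w|)$.
\end{thm}
\begin{proof}
By orthogonality of characters, $G_D$ is the average over all characters $\chi$ of $\mathrm{GF}(2)^r$ of
\begin{equation}\label{Eq:char1}
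\prod_{i>2k}\{1+z\chi(v_i)\}\prod_{i=1}^k\big[1+(1+\varepsilon)z\chi(v_{2i})+xz\{\chi(c_i)+\chi(d_i)\}\big].
\end{equation}
Suppose that $\chi$ is not constant on $O$. Then $\prod_{v\in O}\{1+z\chi(v)\}=(1-z^2)^{N/4}$, so the first product in (\ref{Eq:char1}) equals
\[
(1-z^2)^{N/4-|U|-k}\prod_{v\in U}\{1-z\chi(v)\}\prod_{i=1}^k\{1-z\chi(v_{2i})\}.
\]
Write $c=\chi(c_i)$ and $d=\chi(d_i)$, so that $\chi(v_{2i})=cd$ and $c^2=d^2=1$. The factors belonging to the $i$th pair multiply to
\begin{align*}
&(1-zc)(1-zcd)\{1+(1+\varepsilon)zcd+xz(c+d)\}\\
&\qquad=(1-z^2)(1-zc)\{1+y(c+d)+\eta(cd-z)\}\\
&\qquad=(1-z^2)(Q_\emptyset-Q_c\,c+Q_d\,d-Q_{cd}\,cd).
\end{align*}
Hence (\ref{Eq:char1}) equals
\begin{equation}\label{Eq:char2}
(1-z^2)^{N/4-|U|}\prod_{v\in U\setminus\{c_1,\dots,c_k\}}\{1-z\chi(v)\}
\prod_{i=1}^k\{Q_\emptyset-Q_c\chi(c_i)+Q_d\chi(d_i)-Q_{cd}\chi(c_i+d_i)\}.
\end{equation}
For the two characters that are constant on $O$, both (\ref{Eq:char1}) and (\ref{Eq:char2}) depend only on $N$, $n$ and $k$. Up to a common series, $G_D$ is therefore the average of (\ref{Eq:char2}) over all $\chi$. This average is $\sum_{w\in\mathcal C}(-1)^{|w\cap U|}P_w$. All signs are positive by (\ref{Eq:parity}), and the term for $w=\emptyset$ can be absorbed into $G_0$.

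The $\varepsilon$-free parts of $Q_\emptyset,Q_c,Q_d,Q_{cd}$ are $1,z,xz,xz^2$, respectively, times series with constant term one. Their coefficients of $\varepsilon$ are divisible by $z^2,z^3,z^2,z$, respectively. Since $\varepsilon^2=0$, the assertion about the type follows.
\end{proof}

By Lemma \ref{Lem:onset}, when $\mathcal C$ is nonzero a minimum aberration even design maximizes
\[
\widetilde\omega_D(\lambda)=\min_{\emptyset\neq w\in\mathcal C}\{|w|-1+\lambda s(w)^-\}.
\]
We refer to $(s(w),|w|)$ as the type of $w$.

Designs can also be built from codes. Let $Z=\{d_1,\dots,d_k\}$ and $U$ be disjoint sets with $k+|U|=r+2\leq N/2$ and $|U|\geq k$. Let $\mathcal C$ be a two-dimensional code on $Z\cup U$ that satisfies (\ref{Eq:parity}) and has all lengths at least five. Identify $\mathrm{GF}(2)^{Z\cup U}/\mathcal C$ with $\mathrm{GF}(2)^r$, and let $O$ be the set of cosets having odd weight on $U$. Choose any distinct $c_1,\dots,c_k\in U$ and put $v_{2i}=c_i+d_i$. Use the elements of $O$ outside $U\cup\{v_2,v_4,\dots,v_{2k}\}$ as traditional columns. Since no codeword has length four or less, the $d_i$ are nonzero and distinct, and the $v_{2i}$ are distinct and outside $U$. For the parameters used below, $n>N/4$, so the columns span $\mathrm{GF}(2)^r$. We obtain an admissible even design with complementary code $\mathcal C$.

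\section{Dependence on the prior correlation}\label{Sec:5}
\subsection{A family of designs}
Let $k\geq3$, $a\geq1$ and $g\geq1$ be integers with $a\equiv k\pmod2$. Set
\begin{equation}\label{Eq:par}
L=2k+a+2g,\qquad r=3k+2a+3g-2,\qquad N=2^r,\qquad n=N/2+2k-r-2.
\end{equation}
Then $r\geq12$ and $n-k>5N/16>r+2$. The complementary code of an even design has $r+2$ coordinates and dimension at least two. Each coordinate belongs to at most two codewords of any two-dimensional subcode. Hence the three lengths in such a subcode sum to at most
\begin{equation}\label{Eq:sum}
2(r+2)=3L+a.
\end{equation}

Partition $U$ into sets $Y_0,Y_1,Y_2$ with $|Y_0|=g$ and $|Y_1|=|Y_2|=k+a+g$. Let $\mathcal C^*$ be the code with codewords
\[
w_1=Z\cup Y_0\cup Y_1,\qquad w_2=Z\cup Y_0\cup Y_2,\qquad w_3=Y_1\cup Y_2.
\]
It satisfies (\ref{Eq:parity}), and its types are $(k,L),(k,L),(0,L+a)$. Up to relabeling, it is the only two-dimensional code on $Z\cup U$ with these types. Indeed, equality holds in the bound (\ref{Eq:sum}), so every coordinate lies in exactly two codewords, and the lengths then determine the three intersections.

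For $0\leq q\leq\min(g,k)$, let $D_q$ denote any design with complementary code $\mathcal C^*$ in which exactly $q$ of the $c_i$ lie in $Y_0$. All these designs exist by the construction in Section \ref{Sec:4}. In particular, Lemma \ref{Lem:even} and Theorem \ref{Thm:comp} apply for the parameters (\ref{Eq:par}).

\begin{lem}\label{Lem:switch}
The sequence $K(D_q)$ is the same for all designs with a given $q$. For noncritical $\lambda$, the design $D_{q+1}$ has less aberration than $D_q$ if $\lambda<a/k$, and more aberration if $\lambda>a/k$.
\end{lem}
\begin{proof}
We omit the common factor $(1-z^2)^{N/4-|U|}$, which affects none of the leading terms. If $w_1$ contains $\alpha$ of the $c_i$, then
\[
P_{w_1}=z^{L-k-\alpha}(y-z\eta)^{k-\alpha}(zy-\eta)^\alpha
=z^{L-k}(y^k-kz\eta y^{k-1}-\alpha\varepsilon y^{k-1}).
\]
The same formula holds for $w_2$, and the two values of $\alpha$ sum to $k+q$. Also,
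\[
P_{w_3}=z^{L+a}(Q_c/z)^{k-q}Q_\emptyset^{\,q}.
\]
This proves the first assertion. Since $Q_\emptyset-Q_c/z=x(1-z)$,
\[
G_{D_{q+1}}-G_{D_q}=-\varepsilon\,\frac{x^{k-1}z^{L-1}}{(1+z)^{k-1}}
+xz^{L+a}(1-z)(Q_c/z)^{k-q-1}Q_\emptyset^{\,q}.
\]
By Theorem \ref{Thm:K}, the first summand contributes first to $K_{k,L-1}(1)$, with value $-2$. The second has type $(1,L+a)$, so it contributes first to $K_{0,L+a-1}(1)$, with value $1$. The weights of these two classes are $L-1+\lambda k$ and $L-1+a$. The negative term comes first exactly when $\lambda<a/k$.
\end{proof}

\subsection{Three pairs}
\begin{thm}\label{Thm:three}
Let $k=3$, $g\geq1$, $r=9+3g$, $N=2^r$ and $n=N/2+4-r$, and take $a=1$ above. The minimum aberration regular designs are exactly the designs $D_0$ when $\rho<(\sqrt5-1)/2$. They are exactly the designs $D_{\min(g,3)}$ when $\rho>(\sqrt5-1)/2$.
\end{thm}
\begin{proof}
Here $L$ is odd, and a design with code $\mathcal C^*$ has $\widetilde\omega=L-1+2\lambda$. A minimum aberration regular design is even and has at least this onset. Thus all its codewords have length at least $L$, and those of length $L$ contain $Z$.

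Take any two-dimensional subcode. By (\ref{Eq:sum}), at least two of its codewords have length $L$. The third has $s=0$, so its length is even, and (\ref{Eq:sum}) shows that this length is $L+1$. In particular, every two-dimensional subcode contains a codeword of odd length. A code of dimension three or more has a two-dimensional subcode with only even lengths. So the complementary code has dimension two and is $\mathcal C^*$. Now apply Lemma \ref{Lem:switch}, recalling that $\lambda$ decreases with $\rho$.
\end{proof}

The first case has $N=4096$ and $n=2040$. The set $U=\{u_1,\dots,u_{11}\}$ satisfies
\[
d_1+d_2+d_3+u_1+\cdots+u_6=0,\qquad u_2+\cdots+u_{11}=0.
\]
The vector $u_1$ must be one of the three conditional columns when $\rho>(\sqrt5-1)/2$, and must not be one when $\rho<(\sqrt5-1)/2$.

\subsection{Any number of pairs}
\begin{thm}\label{Thm:rational}
Let $\lambda_0\in(0,1/2)$ be rational. Let $k$ be the least positive integer for which $k(1+\lambda_0)$ is an even integer, and put $a=k\lambda_0$. For any $g\geq1$, define $N$ and $n$ by (\ref{Eq:par}). Then there is a $\delta>0$ such that the minimum aberration regular designs are exactly the designs $D_{\min(g,k)}$ for $\lambda_0-\delta<\lambda<\lambda_0$, and exactly the designs $D_0$ for $\lambda_0<\lambda<\lambda_0+\delta$.
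\end{thm}
\begin{proof}
We have $k\geq3$ and $a\equiv k\pmod 2$, and $L+a$ is even. A design with code $\mathcal C^*$ has $\widetilde\omega(\lambda_0)=L+a-1-\lambda_0$. Let $D$ be an even design with $\widetilde\omega_D(\lambda_0)\geq L+a-1-\lambda_0$. Every codeword of $D$ satisfies
\begin{equation}\label{Eq:low}
|w|+\lambda_0s(w)\geq L+a.
\end{equation}
This is immediate if $s(w)\geq1$. If $s(w)=0$, it follows because $|w|$ is an integer not less than $L+a-\lambda_0$.

Let $\kappa\geq2$ be the dimension of the code. Each coordinate lies in $2^{\kappa-1}$ codewords or in none. So the mean of the left side of (\ref{Eq:low}) is at most
\[
\frac{2^{\kappa-1}}{2^\kappa-1}(r+2+a)\leq\frac23(r+2+a)=L+a.
\]
Hence $\kappa=2$, every coordinate lies in two codewords, and equality holds in (\ref{Eq:low}). It follows that $(1+\lambda_0)s(w)=L+a-|w\cap U|$ is an even integer. By the choice of $k$, we get $s(w)\in\{0,k\}$. The three values of $s$ sum to $2k$, so the types are $(k,L),(k,L),(0,L+a)$ and the code is $\mathcal C^*$.

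Every even design with another code therefore has strictly smaller onset at $\lambda_0$. Onsets are continuous in $\lambda$ and there are finitely many designs, so the same holds in a neighborhood of $\lambda_0$. Choose this neighborhood to contain no other critical value. Lemmas \ref{Lem:onset}, \ref{Lem:even} and \ref{Lem:switch} complete the proof.
\end{proof}

By Theorem \ref{Thm:hier}, the set of minimum aberration designs can change only at rational $\lambda$. Thus, as $k$, $n$ and $N$ vary, the correlations at which the minimum aberration regular designs change are exactly the roots of (\ref{Eq:root}) with $0<2a<b$. These roots are dense in $(0,1)$.

\begin{thm}\label{Thm:threshold}
For $k\leq2$, the minimum aberration designs do not depend on $\rho$. For every $k\geq3$, there are infinitely many $(N,n)$ for which admissible regular designs exist, but none has minimum aberration among them for all $\rho$.
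\end{thm}
\begin{proof}
For $k\leq2$, there is only one hierarchy. For odd $k\geq3$, apply Theorem \ref{Thm:rational} with $\lambda_0=1/k$.

Let $k\geq4$ be even, and use (\ref{Eq:par}) with $a=2$ and any $g\geq1$. Then $L$ is even. Alter the generator $w_2$ of $\mathcal C^*$ by deleting $d_1$ and inserting two elements of $Y_1$. The new code satisfies (\ref{Eq:parity}) and has types $(k,L),(k-1,L+1),(1,L+1)$.

Let $D$ be a minimum aberration regular design for some $\lambda<1/k$. A design with the new code has onset $L-1+\lambda(k-1)<L$, attained by one codeword only. Compare it with $D$ using Lemma \ref{Lem:onset}. The codewords of $D$ must have length at least $L$, and those of length $L$ must contain $Z$. At most one has length $L$, since each adds $k$ to $K_{k-1,L-1}(1)$. By (\ref{Eq:sum}), a two-dimensional subcode then has lengths $L,L+1,L+1$. The values of $s$ for the last two codewords sum to $k$, and are odd by (\ref{Eq:parity}). One of them is therefore at most $s_*$, the largest odd integer not exceeding $k/2$. Consequently,
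\[
\widetilde\omega_D(\lambda)\leq L+\lambda(s_*-1)\qquad\text{for every }\lambda.
\]
Now take a noncritical $\lambda$ with
\[
\frac1{k-s_*}<\lambda<\min\Big\{\frac12,\frac2{k-1}\Big\}.
\]
This interval is $(1/3,1/2)$ for $k=4$, and it contains $(2/k,2/(k-1))$ for $k\geq6$. At this $\lambda$, a design with code $\mathcal C^*$ has onset $L-1+\lambda(k-1)>L+\lambda(s_*-1)$. So $D$ no longer has minimum aberration.
\end{proof}

\section{The number of minimum aberration designs}\label{Sec:6}
Fix $p\geq2$, and put $N=2^{n-p}$ and $M=2^p-1$. Let $\mathcal D$ be either the set of all admissible $N$-run designs or the set of regular ones. Let $\mu(\mathcal D)$ be the size of a smallest list that contains a minimum aberration design of $\mathcal D$ for every noncritical $\rho$.

\begin{thm}\label{Thm:count}
For each $p\geq2$, there are constants $\gamma_p>0$ and $k_p$ with the following property. Suppose that $k\geq k_p$ and $n\geq2k$, with $n\geq3k$ if $p=2$. If $M$ does not divide both $k$ and $n$, then for either choice of $\mathcal D$,
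\[
\gamma_pk^2\leq\mu(\mathcal D)\leq H_k.
\]
\end{thm}

The proof needs a bound and a construction. Define
\[
W(\lambda)=\frac{2^{p-2}(2n-k+2\lambda k)}{M}.
\]
The bound is a version of the averaging argument of \citet{Plotkin:60}; see \citet{Bitzer:24} for linear codes with weighted coordinates. It is extended to nonregular designs by Fourier positivity, as in the bound of \citet{Bierbrauer:95} for orthogonal arrays.

\begin{lem}\label{Lem:plotkin}
Let $\lambda\in(0,1/2)$, and suppose that the fractional part of $W(\lambda)$ is at least $1/2$. If an admissible $2^{n-p}$-run design $D$ satisfies $\omega_D(\lambda)\geq W(\lambda)-1-\lambda$, then $l(j)+\lambda s(j)=W(\lambda)$ for every word $j$ of $D$.
\end{lem}
\begin{proof}
For $\zeta\in\Omega$,
\[
\sum_jB(j)(-1)^{\zeta\cdot j}=\nu N^{-2}\,\#\{(\xi,\xi')\in D\times D:\xi+\xi'=\zeta\}\geq0.
\]
Taking $\zeta=0$ gives $S:=\sum_jB(j)\geq2^p$. For any $\zeta$, the sum of $B(j)$ over those $j$ with $\zeta\cdot j=1$ is at most $S/2$.

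Regard linear forms over $\mathrm{GF}(2)$ as functions with values $0$ and $1$. The $i$th pair contributes to $l(j)$ one half of the sum of the three nonzero forms in $j_{2i-1},j_{2i}$. Thus $l(j)+\lambda s(j)$ is a nonnegative combination of linear forms, with coefficients summing to $m+3k/2+\lambda k=(2n-k+2\lambda k)/2$. Its mean over the words, weighted by $B(j)$, is therefore at most
\[
\frac{S}{S-1}\cdot\frac{2n-k+2\lambda k}{4}\leq W(\lambda).
\]
By hypothesis, a word with $s\geq1$ has $l+\lambda s\geq W(\lambda)$. A word with $s=0$ has $l\geq W(\lambda)-\lambda>\lfloor W(\lambda)\rfloor$, and hence $l>W(\lambda)$. No word has weight below $W(\lambda)$, so all have weight $W(\lambda)$.
\end{proof}

The construction describes the defining relation by a multiset of linear forms, a standard device for fractions of fixed index; see, for example, \citet{Chen:91}.

\begin{lem}\label{Lem:construct}
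There is a constant $\theta_p\in(0,1/2]$ such that the following holds for all sufficiently large $k$ and all $n\geq2k$, with $n\geq3k$ if $p=2$. If $a,b$ are integers with
\begin{equation}\label{Eq:cong}
0<2a<b\leq\theta_pk,\qquad b\equiv k\pmod M,\qquad 2a\equiv k-2n\pmod M,
\end{equation}
then there is an admissible regular $2^{n-p}$-run design all of whose words satisfy $l+(a/b)s=W(a/b)$.
\end{lem}
\begin{proof}
Let $\Psi$ be the set of the $M$ nonzero linear forms on $\mathrm{GF}(2)^p$. We assign a form $\psi_i\in\Psi$ to each factor $F_i$, with $\psi_{2i-1}\neq\psi_{2i}$ within each pair. The words will be $(\psi_1(\xi),\dots,\psi_n(\xi))$ for nonzero $\xi\in\mathrm{GF}(2)^p$. The \emph{line} of the $i$th pair is $\{\psi_{2i-1},\psi_{2i},\psi_{2i-1}+\psi_{2i}\}$.

Let $f(\psi)$ be the number of conditional factors assigned $\psi$. Let $u(\psi)$ be twice the number of traditional factors assigned $\psi$, plus the number of pairs whose line contains $\psi$. The word indexed by $\xi$ has
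\[
s=\sum_{\psi:\psi(\xi)=1}f(\psi),\qquad l=\frac12\sum_{\psi:\psi(\xi)=1}u(\psi).
\]
Write $[\psi]$ for the indicator function of $\psi$, and fix $\psi_0\in\Psi$. We shall achieve
\begin{equation}\label{Eq:target}
f=\frac{k-b}{M}+b[\psi_0],\qquad u=\frac{2n-k+2a}{M}-2a[\psi_0].
\end{equation}
These are integer-valued functions with sums $k$ and $2n-k$. Given (\ref{Eq:target}), the function $u/2+(a/b)f$ is constant. Each nonzero $\xi$ has $\psi(\xi)=1$ for $2^{p-1}$ forms, so every word has weight $W(a/b)$. Moreover, $l\geq s\geq2^{p-1}(k-b)/M\geq3$ for large $k$. Hence the words are distinct and nonnull, and they define an admissible regular design with $2^{n-p}$ runs.

If $p=2$, every line equals $\Psi$. Assign the conditional factors according to $f$ and the traditional factors according to $(m+a)/3-a[\psi_0]$. These multiplicities are integers by (\ref{Eq:cong}), and are nonnegative because $m\geq k>2a$. This gives (\ref{Eq:target}).

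Let $p\geq3$. Spread the traditional factors over $\Psi$ as evenly as possible. Assign the conditional factors according to $f$, and spread the $f(\psi)$ pairs with conditional form $\psi$ as evenly as possible over the $(M-1)/2$ lines through $\psi$. For large $k$, each combination of a conditional form and a line through it is used at least $k/M^2$ times.

Let $u_0$ be the value of the function $u$ for this assignment, and let $u$ now denote the target in (\ref{Eq:target}). The entries of both are $(2n-k)/M+O(b)$, where implied constants depend only on $p$. Each line sums to zero, and so does $\Psi$. Hence $u-u_0$ has entries $O(b)$ and belongs to the lattice
\[
\Lambda=\Big\{v\in\mathbb Z^\Psi:\ \sum_\psi v(\psi)=0,\ \ \sum_\psi v(\psi)\psi=0\text{ over }\mathrm{GF}(2)\Big\}.
\]

A \emph{move} is a vector $[\alpha]+[\alpha']-[\beta]-[\beta']$, where $\alpha,\alpha',\beta,\beta'\in\Psi$ are distinct and sum to zero. It can be added to $u_0$, without changing $f$, by taking a pair with conditional form $\psi=\alpha+\alpha'$ and line $\{\psi,\beta,\beta'\}$ and changing its line to $\{\psi,\alpha,\alpha'\}$. The negative of a move is again a move.

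We claim that the moves generate $\Lambda$. For distinct $\alpha,\beta\in\Psi$, choose $\alpha'$ outside their span and put $\beta'=\alpha+\beta+\alpha'$. The moves $[\alpha]+[\alpha']-[\beta]-[\beta']$ and $[\alpha]+[\beta']-[\beta]-[\alpha']$ add up to $2[\alpha]-2[\beta]$. So all vectors in $\Lambda$ with even entries are generated. If $v\in\Lambda$ has an odd entry, the forms at which it is odd are even in number and sum to zero. There are thus at least four of them, and three are linearly independent. Subtracting a move on these three forms and their sum reduces the number of odd entries. The claim follows by induction.

Express each member of a fixed basis of $\Lambda$ as a sum of moves. We see that $u-u_0$ is a sum of $O(b)$ moves. If $\theta_p$ is small enough, there are at most $k/M^2$ of them, so they can be performed on distinct pairs. This gives (\ref{Eq:target}).
\end{proof}

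\begin{proof}[Proof of Theorem \ref{Thm:count}]
The upper bound follows from Theorem \ref{Thm:hier}. Call a fraction $\lambda=a/b$ \emph{good} if $a,b$ satisfy (\ref{Eq:cong}) and the fractional part of $W(a/b)$ is at least $1/2$.

We first show that $\mu(\mathcal D)$ is at least the number of good fractions. Take a list containing a minimum aberration design for every noncritical $\lambda$. By Lemma \ref{Lem:onset}, the maximum of $\omega_D(\lambda)$ over the list equals its maximum over $\mathcal D$ at every noncritical $\lambda$. Both maxima are continuous, so they agree throughout $(0,1/2)$. At a good $\lambda$, the design of Lemma \ref{Lem:construct} has onset at least $W(\lambda)-1-\lambda$, and hence so does some design in the list. By Lemma \ref{Lem:plotkin}, every word of that design satisfies $l+\lambda s=W(\lambda)$.

If one design served two different good fractions, each of its words would satisfy this linear equation identically in $\lambda$. This would give
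\[
s=\frac{2^{p-1}k}{M},\qquad l=\frac{2^{p-2}(2n-k)}{M}.
\]
Since $M$ is odd, it would divide both $k$ and $n$, contrary to hypothesis.

It remains to count good fractions. Fix an integer $J\geq2^{p-1}/\theta_p$, and consider the integers $b\equiv k\pmod M$ with
\[
J+\frac14\leq\frac{2^{p-1}k}{b}\leq J+\frac12.
\]
For large $k$, their number and their sizes are at least a positive constant times $k$, and all satisfy $b\leq\theta_pk$. For each such $b$, the integers $a$ allowed by (\ref{Eq:cong}) form a progression with difference $M$. Increasing $a$ by $M$ increases $W(a/b)$ by $2^{p-1}k/b$, which lies in $[1/4,1/2]$ modulo one. Among any three consecutive values of $a$, at least one therefore gives a fractional part in $[1/2,1)$. We obtain at least $\gamma k^2$ pairs $(a,b)$ giving good fractions, where $\gamma>0$ depends only on $p$.

Put $E=\lceil2/\gamma\rceil$. At most $k^2\sum_{d>E}d^{-2}\leq\gamma k^2/2$ pairs in $[1,k]^2$ have greatest common divisor larger than $E$. Among the other pairs, each fraction is represented at most $E$ times. So there are at least $\gamma k^2/(2E)$ good fractions.
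\end{proof}

The divisibility hypothesis cannot simply be omitted. Let $p=2$, suppose that $3$ divides $k$ and $n$, and let $\mathcal D$ be the regular designs. We show that $\mu(\mathcal D)\leq k/3+1$.

Assigning the three forms equally often to the conditional factors, and to the traditional factors, gives a design with onset $W(\lambda)-1-\lambda$. In a minimum aberration design, therefore, words with $s\geq1$ have weight at least $W(\lambda)$, and words with $s=0$ have weight at least $W(\lambda)-\lambda$. If all three words had $s=0$, their weights would sum to at most $2(n-k)<3W(\lambda)-3\lambda$. So at most one has $s=0$, and the weights sum to at least $3W(\lambda)-\lambda$.

The sum is always at most $3W(\lambda)$. It is at most $3W(\lambda)-1$ unless every traditional factor is used and every pair takes all three nonnull patterns. Hence the sum is $3W(\lambda)$, and $t=k-s$ for each word, so the classes of the words determine $K$. If no word has $s=0$, all three have weight $W(\lambda)$. As $\lambda$ is noncritical, they lie in the class $(2k/3,(2n-k)/3)$. Otherwise the classes are $(0,\lfloor W(\lambda)\rfloor),(k,l),(k,l)$, with $l$ determined by the sum of the weights. The integer $\lfloor W(\lambda)\rfloor$ takes only $k/3$ values, which proves the bound.

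\section{Concluding remarks}\label{Sec:7}
The catalogues of \citet{Mukerjee:17} and \citet{Chang:19} are valid for every prior correlation. Theorem \ref{Thm:threshold} shows that this property cannot be retained in general for regular designs with any larger number of pairs. Under the conditions of Theorem \ref{Thm:count}, the number of designs that must be listed has the same order as the number of hierarchies.

Our examples have large run sizes, and this does not rule out correlation-free catalogues for small experiments. For every $k\geq3$, the first six classes in $K$ are always $(0,2),(1,2),(2,2),(0,3),(1,3),(2,3)$. If the corresponding twelve terms single out a design, it has minimum aberration for all $\rho$. We have not determined the smallest run size at which $\rho$ matters. We also leave open whether Theorems \ref{Thm:three}--\ref{Thm:threshold} have analogues with the same parameters for nonregular designs, and the order of $\mu(\mathcal D)$ when $p\geq3$ and $2^p-1$ divides both $k$ and $n$.

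\end{document}
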